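\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\F}{\mat{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Deterministic Subexponential Computation of the Rank Profile\\
of a Linear Symbolic Matrix in Zero or Large Characteristic}
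\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be an $m\times n$ matrix of rank $r$ whose entries are polynomials of
degree at most one in $k$ variables, over a field of characteristic zero or
greater than $r$. Finding $r$ without randomness is Edmonds' problem, and the
general bounds known to us for it are exponential in $r$. We compute $r$ and the
column rank profile of $\F$ deterministically in
$kmn\cdot 2^{O(r^{2/3}\log^2(2r))}$ field operations. For entries of degree at
most $d$, in characteristic zero or greater than $rd$, we obtain the bound
$mn\cdot(2k)^{O((d+(rd)^{2/3})\log(2rd))}$. Both results rest on an explicit
list of monomial substitutions which reduces the problem to the univariate one.
Under the same restriction on the characteristic, this list also gives hitting
sets of subexponential size for symbolic determinants in polynomially many
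variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about finding, without random choices, the rank $r$ and the column
rank profile of a matrix $\F\in\K[x_1,\dots,x_k]^{m\times n}$ whose entries have
total degree at most $d$, where $\K$ is a field. For $k=1$, Labahn, Neiger, Vu,
and Zhou~\cite{LNVZ22} solve this problem in $\tilde O(r^{\omega-2}mnd)$
operations in $\K$, where $\omega$ is the exponent of matrix multiplication and
$\tilde O(\cdot)$ omits logarithmic factors. Their cost is
\emph{rank-sensitive}: it is essentially the size of the input times a function
of the rank. We ask how slowly such a function can grow when the number of
variables is unrestricted.

The question is already hard for $d=1$, that is, for a linear symbolic matrix
\[
  \F=\mat A_0+x_1\mat A_1+\dots+x_k\mat A_k,\qquad \mat A_i\in\K^{m\times n}.
\]
Edmonds asked for an efficient algorithm in this case in 1967~\cite{Edm67}.
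Evaluation at a random point reveals the rank with high
probability~\cite{Lov79,Sch80}, but we know of no efficient deterministic
substitute.

There are several reasons to want one. Matching and linear matroid problems can
be written as rank problems for such matrices~\cite{Lov89}. So can the identity
test for arithmetic formulas and algebraic branching programs, by the
universality of the determinant~\cite{Val79}. Moreover, an algorithm for integer
matrices running in time $2^{s^{\varepsilon}}$ on inputs of size $s$, for every
$\varepsilon>0$, would imply superpolynomial circuit lower bounds~\cite{KI04}.

The direct deterministic method evaluates $\F$ at $\binom{rd+k}{k}$ points, which
is enough to detect any nonzero polynomial of degree $rd$. This number is at
least $2^r$ when $k\ge r$. For linear matrices over $\Q$, Brand and
Pratt~\cite{BP20} test an $n\times n$ matrix for singularity with $2^{O(n)}$ times
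polynomially many operations, whatever the number of variables. To our knowledge
no general bound with an exponent $n^{1-\varepsilon}$ has been given. Much more is
known for variants. Polynomial time is achieved when the $\mat A_i$ have rank
one~\cite{Lov89}, when the variables do not commute~\cite{GGOW20,IQS18}, and when
the rank is only wanted up to a fixed factor $1-\varepsilon$~\cite{BJP18}.
Subexponential identity tests exist for restricted models, such as oblivious
branching programs that read each variable a bounded number of
times~\cite{AFSSV18} and circuits of constant depth~\cite{LST21}.

Our main result is a deterministic algorithm for the rank profile of an arbitrary
linear symbolic matrix, in characteristic zero or greater than $r$, which uses
\[
  kmn\cdot 2^{O(r^{2/3}\log^2(2r))}
\]
operations in $\K$ (Theorem~\ref{thm:linear}). The rank need not be known in
advance. Over $\Q$, the bit complexity is $2^{O(r^{2/3}\log^2(2r))}$ times a
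polynomial in the input size. For entries of degree $d$, in characteristic zero
or greater than $rd$, the cost is
$mn\cdot(2k)^{O((d+(rd)^{2/3})\log(2rd))}$ (Theorem~\ref{thm:general}). These
bounds are meant for many variables: for $d=1$ they improve on evaluation once
$k\ge r^{2/3+\varepsilon}$ and $r$ is large. They do not reach the range required
in~\cite{KI04}.

The algorithms substitute $x_i=z^{w_i}$ and call the univariate algorithm
of~\cite{LNVZ22}. The task is to list few weight vectors $w$ so that any given
nonzero minor $f$ survives one of them. Take $d=1$ and ignore logarithmic factors.
A list of $2^{\delta}$ vectors contains one for which the monomials of $f$ of
maximal weight are at mutual distance more than $\delta$. We prove that the
exponents of these monomials then span an affine space of dimension only about
$(r/\delta)^2$. Hence there are about $2^{(r/\delta)^2}$ of them at most, and a
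second weight vector separates them. The two costs are equal at
$\delta=r^{2/3}$.

The dimension bound comes from estimating in two ways the space spanned by
polynomial multiples of $f$ and of the derivatives $x_i\,\partial f/\partial x_i$.
Independent exponents of maximal weight give elements of this space whose leading
monomials are far apart, which makes the space large. On the other hand, the
space lies in the ideal of cofactors, whose many relations make it small. No
assumption is needed on cancellations in the determinant.

Several ingredients are borrowed. Weights that separate a small set of monomials
are due to Klivans and Spielman~\cite{KS01}. Weights that exclude short vectors
from a face of a polytope were used by Fenner, Gurjar, and Thierauf for
matchings~\cite{FGT16}, and then for totally unimodular faces~\cite{GTV18}. The
space of multiples of derivatives is a form of Kayal's shifted partial
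derivatives~\cite{Kay12,GKKS14}, and bounding it from below by distant leading
monomials follows~\cite{KSS14,CM14}. Forbes~\cite{For15} applied that measure to
identity testing for a class of depth-four formulas, by deducing that some
monomial has small support. The relations between cofactors are those of the
Gulliksen--Neg{\aa}rd complex~\cite{GN72}; see~\cite{ELSW18} for shifted partial
derivatives of determinants. What we add is the use of this measure to bound the
\emph{dimension of a face} of the Newton polytope (Theorem~\ref{thm:face}), at a
degree for which the bound is nontrivial for every determinant.

\emph{Outline.} Section~\ref{sec:prelim} fixes notation and collects elementary
facts on substitutions, monomials, and weights. Section~\ref{sec:properties}
proves the two dimension bounds and constructs the list of weights.
Section~\ref{sec:general} gives the rank profile algorithm for any degree, and
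Section~\ref{sec:linear} makes its cost linear in $k$ for degree one.
Section~\ref{sec:further} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Here we introduce \emph{rank profiles}, \emph{monomial substitutions}, and
\emph{leading faces}, and record two counting lemmas.

\subsection{Notation}

Let $R=\K[x_1,\dots,x_k]$ with $k\ge1$. The polynomials of total degree at most
$L$ form a vector space $R_L$ of dimension
\[
  B(L)=\binom{L+k}{k},\qquad\text{with } B(L)=0 \text{ for } L<0 .
\]
We write $f=\sum_\alpha f_\alpha x^\alpha$ for $f\in R$, and call the vectors
$\alpha$ with $f_\alpha\ne0$ the \emph{exponents} of $f$. For $v\in\Z^k$ we set
$|v|=|v_1|+\dots+|v_k|$. The operators $\theta_0,\dots,\theta_k$ are defined by
\[
  \theta_0f=f,\qquad
  \theta_if=x_i\frac{\partial f}{\partial x_i}
           =\sum_\alpha\alpha_if_\alpha x^\alpha\quad(1\le i\le k).
\]
We call $f$ \emph{admissible} if the characteristic of $\K$ is zero or exceeds
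the degree of $f$ in each variable.

Logarithms are in base $2$, and degree bounds $d$ are at least $1$. Input
polynomials are given by their lists of coefficients. Costs count arithmetic
operations and zero tests in $\K$. For a zero matrix, $r$ should be read as $1$
in cost bounds.

\subsection{Rank profiles, monomial substitutions}

The rank of $\F\in R^{m\times n}$ is taken over $\K(x_1,\dots,x_k)$. The
submatrix with rows in $I$ and columns in $J$ is $\F_{I,J}$, and a star stands
for all rows or all columns. If $\F$ has rank $r$, its \emph{(column) rank
profile} is the lexicographically first increasing list of $r$ indices of
independent columns. Equivalently, it lists the columns that are not in the span
of the preceding ones.

For $w\in\Z_{\ge0}^k$ and $f\in R$, we put
$f(z^w)=f(z^{w_1},\dots,z^{w_k})\in\K[z]$, and we define $\F(z^w)$ entrywise.
This is a ring homomorphism. Thus, if a submatrix of $\F(z^w)$ is nonsingular, so
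is the corresponding submatrix of $\F$. Univariate matrices are handled by the
following result.

\begin{theorem}[{\cite[Thm.\,5.1 and Cor.\,5.2]{LNVZ22}}]
\label{thm:univariate}
There is a deterministic algorithm \textsc{ColumnRankProfile} which, given a
nonzero $\mat G\in\K[z]^{m\times n}$ of rank $r$ and degree at most $D\ge1$,
returns lists $I,J$ of size $r$ such that $\mat G_{I,J}$ is nonsingular and $J$
is the rank profile of $\mat G$. It uses $\tilde O(r^{\omega-2}mnD)$ operations
in $\K$.
\end{theorem}

\subsection{Leading faces, leading exponents}

Let $w\in\Z^k$ and let $f\in R$ be nonzero. The \emph{$w$-leading face} of $f$ is
the set of its exponents $\alpha$ for which $w\cdot\alpha$ is maximal.

We order exponents by the value of $w\cdot\alpha$, and break ties
lexicographically. The largest exponent of $f$ is its \emph{leading exponent}.
This total order is compatible with addition, so multiplying $f$ by $x^\gamma$
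adds $\gamma$ to its leading exponent. Polynomials with pairwise distinct leading
exponents are linearly independent over $\K$.

\subsection{Counting monomials}

Near $L=k\delta$, the function $B(L)$ changes by a factor of about $1+1/\delta$
at each step. We need this in the following forms.

\begin{lemma}
\label{lem:count}
Let $1\le d\le\delta$ and $h\ge0$ be integers, and put $\ell=k\delta$ and
$L=\ell+d$. Then
\begin{enumerate}
\item[(i)] $B(\ell+\delta)\le3B(\ell)$ and $B(\ell-h)\le2^{-h/\delta}B(\ell)$;
\item[(ii)] $B(L)-B(L-d)\le(d/\delta)\,B(L)$;
\item[(iii)] $B(L)-2B(L-d)+B(L-2d)\le(d/\delta)^2B(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$ we have $B(j)/B(j-1)=1+k/j$. This ratio is at most $1+1/\delta$ for
$j\ge\ell$ and at least $1+1/\delta$ for $j\le\ell$. Since
$2\le(1+1/\delta)^\delta\le3$, item (i) follows; its second part is trivial if
$h>\ell$.

The difference $B'(j)=B(j)-B(j-1)=\binom{j+k-1}{k-1}$ is nondecreasing for
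$j\ge0$. The left side of (ii) is $\sum_{0\le i<d}B'(L-i)$, so it is at most
$dB'(L)=d\frac{k}{L+k}B(L)$. As $\frac{k}{L+k}\le1/\delta$, this gives (ii).

The left side of (iii) is $\sum_{0\le i,i'<d}B''(L-i-i')$, where
$B''(j)=B'(j)-B'(j-1)$. All arguments are at least $2$, because $L\ge2d$. For
$k=1$ all terms vanish. For $k\ge2$ the function $B''(j)=\binom{j+k-2}{k-2}$ is
nondecreasing, and the sum is at most
\[
  d^2B''(L)=d^2\frac{k(k-1)}{(L+k)(L+k-1)}B(L)\le(d/\delta)^2B(L).\qedhere
\]
\end{proof}

\subsection{Separating weights}

For a prime $P$ and an integer $0\le u<P$, let $w(u)\in\{0,\dots,P-1\}^k$ be the
vector $(1,u,\dots,u^{k-1})$ reduced modulo $P$. The next lemma is the argument
of~\cite{KS01}.

\begin{lemma}
\label{lem:weights}
Let $V$ be a set of nonzero vectors of $\Z^k$ whose entries have absolute value
less than $P$. If $k\cdot\#V<P$, then some $u$ satisfies $w(u)\cdot v\ne0$ for
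all $v\in V$.
\end{lemma}

\begin{proof}
Modulo $P$, the integer $w(u)\cdot v$ is the value at $u$ of a nonzero polynomial
of degree less than $k$. Hence each $v$ excludes fewer than $k$ values of $u$.
\end{proof}

\subsection{Example}

\begin{example}
\label{ex:main}
Over $\K=\Q$, take
\[
  \F=\begin{bmatrix}
    0&x_1&x_2&x_1&0\\
    -x_1&0&x_3&x_2&0\\
    -x_2&-x_3&0&0&1
  \end{bmatrix}.
\]
The first three columns form a skew-symmetric matrix of rank $2$. The minor on
the columns $(1,2,4)$ is $f=x_1^2x_3-x_1x_2^2$, so the rank profile is $(1,2,4)$.

For $w=(1,2,3)$, both exponents of $f$ lie in the leading face and $f(z^w)=0$.
The matrix $\F(z^w)$ still has rank $3$, but its rank profile is $(1,2,5)$. For
$w=(1,2,4)$, the leading face is a single point, and $\F(z^w)$ has the rank
profile of $\F$. \qed
\end{example}

\section{Dimension properties related to cofactors and leading faces}
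\label{sec:properties}

The results of this section carry the correctness and the cost of both
algorithms. They are phrased in terms of the following property.

\begin{definition}
Let $\delta$ and $t$ be positive integers. A polynomial $f\in R$ is
\emph{$(\delta,t)$-narrow} if
\[
  \dim_\K\ \sum_{i=0}^kR_{k\delta}\cdot\theta_if\ \le\ t\,B(k\delta).
\]
\end{definition}

Every polynomial is $(\delta,k+1)$-narrow. We first show that for a determinant,
$t$ can be taken independent of $k$ and decreasing in $\delta$.

\begin{lemma}
\label{lem:cofactors}
Let $\mat M\in R_d^{s\times s}$, let $\delta\ge d$, and put $L=k\delta+d$ and
$a=sd/\delta$. Then the $\K$-linear map
\[
  \Phi_{\mat M}:R_L^{s\times s}\to R_{L+(s-1)d},\qquad
  \mat X\mapsto\tr(\adj(\mat M)\,\mat X)
\]
has rank at most $(1+a+a^2)\,B(L)$.
\end{lemma}

\begin{proof}
Consider also the linear map
\[
  \Psi_{\mat M}:R_{L-d}^{s\times s}\times R_{L-d}^{s\times s}\to R_L^{s\times s},
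  \qquad(\mat Y,\mat Z)\mapsto\mat M\mat Y+\mat Z\mat M.
\]
In the monomial bases, the matrices of $\Phi_{\mat M}$ and $\Psi_{\mat M}$ have
entries that are polynomials in the coefficients of $\mat M$. Ranks do not change
under field extension, so we may assume that $\K$ is infinite. Let $\mat U$ be
the $s\times s$ matrix of polynomials of degree $d$ whose coefficients are
independent indeterminates over $\K$, and define $\Phi_{\mat U}$ and
$\Psi_{\mat U}$ over the field that these generate. Specialization cannot increase
a rank. Thus, for every $\mat H\in R_d^{s\times s}$,
\begin{equation}
\label{eq:special}
  \rank\Phi_{\mat M}\le\rank\Phi_{\mat U}
  \qquad\text{and}\qquad
  \rank\Psi_{\mat H}\le\rank\Psi_{\mat U}.
\end{equation}

From $\adj(\mat U)\mat U=\mat U\adj(\mat U)=\det(\mat U)\mat I$ we get
\[
  \Phi_{\mat U}(\mat U\mat Y+\mat Z\mat U)=\det(\mat U)\,(\tr\mat Y+\tr\mat Z).
\]
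Therefore $\Phi_{\mat U}$ maps the image of $\Psi_{\mat U}$ into a space of
dimension $B(L-d)\le B(L)$. This image has codimension
$s^2B(L)-\rank\Psi_{\mat U}$ in the domain of $\Phi_{\mat U}$. Together with
\eqref{eq:special}, this gives
\begin{equation}
\label{eq:rankbound}
  \rank\Phi_{\mat M}\le B(L)+\bigl(s^2B(L)-\rank\Psi_{\mat H}\bigr).
\end{equation}

We now choose $\mat H=\diag(h_1,\dots,h_s)$ with $h_i=(x_1-c_i)^d$, for distinct
$c_1,\dots,c_s\in\K$. The entry $(i,j)$ of $\mat H\mat Y+\mat Z\mat H$ is
$h_iY_{ij}+h_jZ_{ij}$. So the image of $\Psi_{\mat H}$ is the direct sum, over all
positions $(i,j)$, of the subspaces $h_iR_{L-d}+h_jR_{L-d}$ of $R_L$.

For $i=j$, this subspace has codimension $B(L)-B(L-d)$. For $i\ne j$, the
polynomials $h_i$ and $h_j$ are coprime, hence
$h_iR_{L-d}\cap h_jR_{L-d}=h_ih_jR_{L-2d}$, and the codimension is
$B(L)-2B(L-d)+B(L-2d)$. By items (ii) and (iii) of Lemma~\ref{lem:count},
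\[
  s^2B(L)-\rank\Psi_{\mat H}
  \le\Bigl(s\,\frac d\delta+s(s-1)\frac{d^2}{\delta^2}\Bigr)B(L)
  \le(a+a^2)B(L).
\]
The claim follows from \eqref{eq:rankbound}.
\end{proof}

\begin{corollary}
\label{cor:narrow}
If $\mat M\in R_d^{s\times s}$ and $\delta\ge d$, then $\det\mat M$ is
$(\delta,t)$-narrow for every integer $t\ge3(1+sd/\delta)^2$.
\end{corollary}

\begin{proof}
Let $f=\det\mat M$. Each $\theta_if$ is a combination of the cofactors of
$\mat M$ with coefficients in $R_d$. For $i=0$ this is the expansion along a row,
and for $i\ge1$ it is Jacobi's formula
$\theta_if=\tr(\adj(\mat M)\,\theta_i\mat M)$. Hence
$\sum_iR_{k\delta}\cdot\theta_if$ lies in the image of $\Phi_{\mat M}$. We
conclude by Lemma~\ref{lem:cofactors}, since $B(k\delta+d)\le3B(k\delta)$ by
Lemma~\ref{lem:count}(i).
\end{proof}

\begin{theorem}
\label{thm:face}
Let $f\in R$ be nonzero, $(\delta,t)$-narrow, and of degree at most $N$. Let $A$
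be its $w$-leading face for some $w\in\Z^k$, and let $\mat E$ be the matrix over
$\K$ whose columns are the vectors $(1,\alpha_1,\dots,\alpha_k)$ for
$\alpha\in A$. Put $h=\delta\lceil\log(2t)\rceil$, and assume that
$|\alpha-\beta|>2h$ for all distinct $\alpha,\beta\in A$. Then
\begin{enumerate}
\item[(i)] $\rank\mat E<2t$;
\item[(ii)] if $f$ is admissible, then $\#A\le(N+1)^{2t}$.
\end{enumerate}
\end{theorem}

In characteristic zero, item (i) bounds the dimension of the face of the Newton
polytope of $f$ selected by $w$. Neither bound depends on the number of variables.
Note that narrowness is assumed for $f$ itself. We never need a small
determinantal expression for its terms of maximal weight.

\begin{proof}
Suppose that $\rank\mat E\ge2t$. Arrange the columns of $\mat E$ by decreasing
exponent, and let $\alpha^{(1)},\dots,\alpha^{(2t)}\in A$ be the exponents at the
first $2t$ positions of its rank profile. For each $j$, the column of
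$\alpha^{(j)}$ is not in the span of the preceding columns. So there is a function
$\lambda_j(\alpha)=c_{j0}+c_{j1}\alpha_1+\dots+c_{jk}\alpha_k$, with coefficients
in $\K$, which is nonzero at $\alpha^{(j)}$ and zero at all larger elements of
$A$. Define
\[
  g_j=\sum_{i=0}^kc_{ji}\,\theta_if
     =\sum_\alpha\lambda_j(\alpha)f_\alpha x^\alpha .
\]
The exponents of $f$ outside $A$ have smaller weight than those in $A$. Hence the
leading exponent of $g_j$ is $\alpha^{(j)}$.

Let $\ell=k\delta$ and
\[
  S_j=\{\alpha^{(j)}+\gamma\ :\ \gamma\in\Z_{\ge0}^k,\ |\gamma|\le\ell\}.
\]
Each element of $S_j$ is the leading exponent of a polynomial $x^\gamma g_j$ in
$\sum_iR_\ell\cdot\theta_if$. Since $f$ is narrow,
\begin{equation}
\label{eq:upper}
  \#(S_1\cup\dots\cup S_{2t})\le t\,B(\ell).
\end{equation}

Each $S_j$ has $B(\ell)$ elements. We show that these sets overlap little. Fix
$i\ne j$ and write $\alpha^{(j)}-\alpha^{(i)}=v^+-v^-$, where $v^+$ and $v^-$ are
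nonnegative with disjoint supports. We have $|v^+|+|v^-|>2h$, so after possibly
exchanging $i$ and $j$ we may assume $|v^+|\ge h$. If $\alpha^{(i)}+\gamma\in S_i$
also lies in $S_j$, then $\gamma\ge v^+$ entrywise. There are
$B(\ell-|v^+|)$ such vectors $\gamma$ with $|\gamma|\le\ell$. By
Lemma~\ref{lem:count}(i) and the choice of $h$,
\[
  \#(S_i\cap S_j)\le B(\ell-h)\le\frac{B(\ell)}{2t}.
\]
The first two terms of inclusion--exclusion now give
\[
  \#(S_1\cup\dots\cup S_{2t})
  \ge2t\,B(\ell)-\binom{2t}{2}\frac{B(\ell)}{2t}
  =\Bigl(t+\frac12\Bigr)B(\ell).
\]
This contradicts \eqref{eq:upper} and proves (i).

For (ii), choose fewer than $2t$ rows of $\mat E$ that span its row space. A
column of $\mat E$ is determined by its entries in these rows, and every entry is
the image in $\K$ of an integer between $0$ and $N$ (or is $1$, in the first row).
So $\mat E$ has at most $(N+1)^{2t}$ distinct columns. As $f$ is admissible,
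distinct exponents of $f$ have distinct images in $\K^k$, hence give distinct
columns.
\end{proof}

\begin{example}
We illustrate the choice of the $g_j$ on $f=x_1^2x_3-x_1x_2^2$ and $w=(1,2,3)$
from Example~\ref{ex:main}. The leading face consists of $(2,0,1)$ and $(1,2,0)$,
in decreasing order, and $\mat E$ has rank $2$. We can take $g_1=f$ and
$g_2=\theta_2f=-2x_1x_2^2$. The derivative removes the larger monomial and leaves
the other exponent unchanged. \qed
\end{example}

We can now define the list of weights. Given positive integers $N,\delta,t$, put
$h=\delta\lceil\log(2t)\rceil$, let $P$ be the least prime such that
\[
  P>k\cdot\max\bigl((2k+1)^{2h},\,(N+1)^{4t}\bigr),
\]
and let
\[
  \W(N,\delta,t)=\{\,NP\,w(u)+w(u')\ :\ 0\le u,u'<P\,\}.
\]
This list has at most $P^2$ vectors, whose entries are nonnegative and less than
$NP^2$. It can be written down in $P^{O(1)}$ bit operations. By Bertrand's
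postulate,
\begin{equation}
\label{eq:logP}
  \log P=O\bigl(\delta\log(2t)\log(2k)+t\log(2N)\bigr).
\end{equation}

\begin{theorem}
\label{thm:list}
Let $f\in R$ be nonzero, admissible, $(\delta,t)$-narrow, and of degree at most
$N$. Then for some $w\in\W(N,\delta,t)$ the $w$-leading face of $f$ is a single
point. In particular $f(z^w)\ne0$.
\end{theorem}

\begin{proof}
Let $V$ be the set of nonzero $v\in\Z^k$ with $|v|\le2h$. Each of them is a sum of
$2h$ terms that are zero or signed unit vectors, so $\#V\le(2k+1)^{2h}$. Also
$2h<P$. Lemma~\ref{lem:weights} gives $u$ such that $w(u)\cdot v\ne0$ for all
$v\in V$.

Let $A$ be the $w(u)$-leading face of $f$. If $\alpha,\beta\in A$ are distinct,
then $w(u)\cdot(\alpha-\beta)=0$, and therefore $|\alpha-\beta|>2h$.
Theorem~\ref{thm:face} yields $\#A\le(N+1)^{2t}$. There are thus at most
$(N+1)^{4t}$ nonzero differences of elements of $A$, and their entries have
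absolute value at most $N<P$. Applying Lemma~\ref{lem:weights} to them gives $u'$
such that $w(u')\cdot\alpha$ takes distinct values on $A$.

Put $w=NP\,w(u)+w(u')$. Every exponent $\alpha$ of $f$ satisfies
$0\le w(u')\cdot\alpha<NP$. So the exponents that maximize $w\cdot\alpha$ are the
elements of $A$ that maximize $w(u')\cdot\alpha$, and there is only one. Its
coefficient is the leading coefficient of $f(z^w)$.
\end{proof}

For minors of size at most $\rho$ in a matrix of degree at most $d$, we use the
list $\W_{\rho,d}=\W(N,\delta,t)$ with
\begin{equation}
\label{eq:params}
  N=\rho d,\qquad
  \delta=\max\bigl(d,\lceil N^{2/3}\rceil\bigr),\qquad
  t=3\bigl(1+\lceil N/\delta\rceil\bigr)^2 .
\end{equation}

\begin{corollary}
\label{cor:minors}
Let $1\le s\le\rho$ and $\mat M\in R_d^{s\times s}$. If $\det\mat M$ is nonzero
and admissible, then $\mat M(z^w)$ is nonsingular for some $w\in\W_{\rho,d}$. The
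prime $P$ that defines $\W_{\rho,d}$ satisfies
\[
  P\le(2k)^{O((d+(\rho d)^{2/3})\log(2\rho d))}.
\]
\end{corollary}

\begin{proof}
The first claim combines Corollary~\ref{cor:narrow} and Theorem~\ref{thm:list}.
Since $N/\delta\le N^{1/3}$, we have $t=O(N^{2/3})=O(\delta)$ and
$\log(2t)=O(\log(2N))$. The second claim then follows from \eqref{eq:logP}.
\end{proof}

The list does not depend on the matrix, so it gives black-box identity tests. A
\emph{hitting set} for a class of polynomials is a set of points on which no
nonzero member of the class vanishes identically. A \emph{formula} is a binary
tree whose inner nodes are additions or multiplications and whose leaves carry
polynomials of degree at most one.

\begin{corollary}
\label{cor:hitting}
Suppose that $\K$ has characteristic zero or greater than $s$. Over $\K$, or over
a large enough extension if $\K$ is finite, there are hitting sets
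\begin{enumerate}
\item[(i)] of size $(2k)^{O(s^{2/3}\log(2s))}$ for the determinants of matrices
in $R_1^{s\times s}$;
\item[(ii)] of size $(2k)^{O(s^{1/2}\log(2s))}$ for the polynomials computed by
formulas with $s$ leaves.
\end{enumerate}
They consist of the points $(c^{w_1},\dots,c^{w_k})$, where $w$ ranges over a list
$\W(s,\delta,t)$ and $c$ over any $s^2P^2$ distinct field elements.
\end{corollary}

\begin{proof}
In both cases the polynomials $f$ have degree at most $s$. They are therefore
admissible, and $f(z^w)$ has degree less than $s^2P^2$. So it suffices that
$f(z^w)\neq0$ for some $w$ in the list. The set has at most $s^2P^4$ points, and
(i) follows from Corollary~\ref{cor:minors}.

For (ii), put $e=\lceil\sqrt s\rceil$ and $\delta=2e$. We use a standard
decomposition of trees to write $f=C(g_1,\dots,g_q)$, where $C$ is a polynomial,
$q\le7e$, and $g_j\in R_\delta$. Call a node heavy if it has more than $e$ leaves
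below it, and light otherwise. If the root is light, take $g_1=f$. Otherwise, at
most $s/e\le e$ heavy nodes have no heavy child, and each computes an element of
$R_\delta$. Fewer than $e$ heavy nodes have two heavy children. The other heavy
nodes form at most $2e$ chains, and each of them has one light child. Cut the
chains into segments, ending a segment as soon as its light children have at
least $e$ leaves in total. This gives at most $s/e+2e\le3e$ segments, each with
fewer than $2e$ such leaves. A segment transforms the value $y$ entering it from
below into $gy+g'$, with $g,g'\in R_\delta$. In total we have used at most
$e+2\cdot3e$ polynomials, as claimed.

By the chain rule, $\theta_if=\sum_j(\partial_jC)(g_1,\dots,g_q)\,\theta_ig_j$ for
$i\ge1$. Hence $\sum_iR_{k\delta}\cdot\theta_if$ has dimension at most
$B(k\delta)+qB(k\delta+\delta)$. By Lemma~\ref{lem:count}(i), $f$ is
$(\delta,t)$-narrow for $t=1+21e$. Theorem~\ref{thm:list} and \eqref{eq:logP}
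complete the proof.
\end{proof}

\section{Computing the rank profile through univariate substitutions}
\label{sec:general}

We now turn Corollary~\ref{cor:minors} into a rank profile algorithm for matrices
of any degree, then prove its correctness and bound its cost.

\subsection{Algorithm}

A substitution can lower the rank. As Example~\ref{ex:main} shows, it can also
keep the rank and move the rank profile to the right. Algorithm~\ref{algo:general}
therefore keeps the longest profile that it meets, and the lexicographically
first one among those of that length. The size $\rho$ of the minors to be
preserved grows only when a nonzero minor of size at least $\rho$ has been found.
This is what makes the cost depend on the rank.

\begin{algorithm}[ht]
\caption{\textsc{MultivariateRankProfile}$(\F,d)$}
\label{algo:general}
\begin{algorithmic}[1]
\Require a matrix $\F\in R_d^{m\times n}$, in characteristic zero or greater than
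$d\cdot\rank\F$
\Ensure lists $I,J$ such that $\F_{I,J}$ is nonsingular and $J$ is the rank
profile of $\F$
\State $\rho\gets1$
\Loop
  \State $I\gets()$; $J\gets()$
  \For{$w\in\W_{\rho,d}$ such that $\F(z^w)\ne\mat0$}
    \State $I',J'\gets\Call{ColumnRankProfile}{\F(z^w)}$ \label{step:call}
    \If{$\#J'>\#J$, or $\#J'=\#J$ and $J'<_{\mathrm{lex}}J$}
      \State $I\gets I'$; $J\gets J'$
    \EndIf
  \EndFor
  \If{$\#J<\rho$} \Return $I,J$ \EndIf
  \State $\rho\gets\#J+1$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:general}
Let $\F\in\K[x_1,\dots,x_k]^{m\times n}$ have rank $r$ and entries of total degree
at most $d$. Suppose that $\K$ has characteristic zero or greater than $rd$. Then
Algorithm~\ref{algo:general} returns the rank profile $J$ of $\F$ and a list $I$
such that $\F_{I,J}$ is a nonsingular $r\times r$ matrix. It is deterministic and
uses
\[
  mn\cdot(2k)^{O((d+(rd)^{2/3})\log(2rd))}
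\]
operations in $\K$.
\end{theorem}

\subsection{Proof of correctness}

If $r=0$, the first round returns empty lists. Assume $r\ge1$. Every nonzero minor
of $\F$ has degree at most $rd$, and so is admissible.

Each pair $I',J'$ found at Line~\ref{step:call} locates a nonsingular submatrix of
$\F(z^w)$, hence of $\F$. Thus $\#J\le r$ and $\rho\le r+1$ throughout.

In a round with $\rho\le r$, the matrix $\F$ has a nonzero minor of size $\rho$.
By Corollary~\ref{cor:minors}, some $\F(z^w)$ has rank at least $\rho$. The round
then ends with $\#J\ge\rho$, and $\rho$ increases. So the algorithm reaches
$\rho=r+1$, and it returns at the end of that round.

Let $J^*$ be the rank profile of $\F$, and choose $I^*$ such that $\F_{I^*,J^*}$ is
nonsingular. By Corollary~\ref{cor:minors}, this submatrix remains nonsingular for
some $w\in\W_{r+1,d}$. For this $w$, the matrix $\F(z^w)$ has rank $r$ and its rank
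profile $J'$ satisfies $J'\le_{\mathrm{lex}}J^*$. Hence the output $J$ has size $r$
and $J\le_{\mathrm{lex}}J^*$. Since the columns of $\F$ in $J$ are independent, the
minimality of $J^*$ forces $J=J^*$.

\emph{Remark:} the characteristic is used only to make the nonzero minors
admissible. For a linear symbolic matrix, the degree of a minor in $x_i$ is at
most $\rank\mat A_i$. In that case it is enough that the characteristic exceed
$\max_{i\ge1}\rank\mat A_i$.

\subsection{Proof of complexity}

There are at most $r+1$ rounds, each with $\rho\le r+1$. By
Corollary~\ref{cor:minors}, there is a bound
\[
  T=(2k)^{O((d+(rd)^{2/3})\log(2rd))}
\]
on the primes $P$ of all rounds, and we may take $T$ larger than $(r+1)d$ and
$(k+1)^d$.

A round examines at most $T^2$ weight vectors. An entry of $\F$ has at most
$(k+1)^d\le T$ terms, and $\F(z^w)$ has degree less than $dNP^2\le T^4$. Forming
this matrix and applying Theorem~\ref{thm:univariate} to it thus costs
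$mn\cdot T^{O(1)}$ operations. (The logarithmic factors in that theorem are
harmless here. If one prefers to ignore them altogether, fraction-free elimination
with at most $r$ pivots also costs $mn\cdot T^{O(1)}$.) Summing over all weights and
rounds gives $mn\cdot T^{O(1)}$, which completes the proof of
Theorem~\ref{thm:general}.

\section{Finding the rank profile of a linear symbolic matrix}
\label{sec:linear}

For $d=1$, the exponent of $k$ in Theorem~\ref{thm:general} still grows with the
rank. In this section we bring it down to one, so that the cost is the size of the
input times a subexponential function of $r$.

\subsection{Algorithm}

We maintain a nonsingular submatrix and try to extend it by one row and one
column. Each attempt involves a matrix of size $s\le r+1$. The coefficients of the
variables in this matrix span a space of dimension at most $s^2$, so all but $s^2$
variables can be discarded before Algorithm~\ref{algo:general} is called. If no
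variable remains, the matrix is regarded as a univariate one.

\begin{algorithm}[ht]
\caption{\textsc{SymbolicRankProfile}$(\F)$}
\label{algo:linear}
\begin{algorithmic}[1]
\Require a matrix $\F\in R_1^{m\times n}$, in characteristic zero or greater than
$\rank\F$
\Ensure lists $I,J$ such that $\F_{I,J}$ is nonsingular and $J$ is the rank
profile of $\F$
\State $I\gets()$; $J\gets()$
\For{$j=1,\dots,n$}
  \For{$i\in\{1,\dots,m\}\setminus I$}
    \State $s\gets\#J+1$; write
      $\F_{I\cup\{i\},J\cup\{j\}}=\mat G_0+x_1\mat G_1+\dots+x_k\mat G_k$
    \State $S\gets$ a subset of $\{1,\dots,k\}$ indexing a basis of the span of
      $\mat G_1,\dots,\mat G_k$ \label{step:basis}
    \State $\mat H\gets\mat G_0+\sum_{a\in S}x_a\mat G_a$
      \Comment{at most $s^2$ variables}
    \If{\Call{MultivariateRankProfile}{$\mat H,1$} returns lists of size $s$}
      \label{step:test}
      \State add $i$ to $I$ and $j$ to $J$, and leave the inner loop
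    \EndIf
  \EndFor
\EndFor
\State \Return $I,J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:linear}
Let $\F=\mat A_0+x_1\mat A_1+\dots+x_k\mat A_k$ have rank $r$, where
$\mat A_i\in\K^{m\times n}$. Suppose that $\K$ has characteristic zero or greater
than $r$. Then Algorithm~\ref{algo:linear} returns the rank profile $J$ of $\F$ and
a list $I$ such that $\F_{I,J}$ is a nonsingular $r\times r$ matrix. It is
deterministic and uses $kmn\cdot2^{O(r^{2/3}\log^2(2r))}$ operations in $\K$.
\end{theorem}

The saving does not rely on unit-cost arithmetic with large numbers.

\begin{corollary}
\label{cor:bits}
If the $\mat A_i$ have integer entries of at most $b$ bits, then the rank and the
rank profile of $\F$ over $\Q(x_1,\dots,x_k)$ can be computed deterministically in
$(kmnb)^{O(1)}\cdot2^{O(r^{2/3}\log^2(2r))}$ bit operations.
\end{corollary}

\subsection{Proof of correctness}

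Write $\mat G=\F_{I\cup\{i\},J\cup\{j\}}$. The matrix $\mat H$ is obtained from
$\mat G$ by setting the variables outside $S$ to zero. Conversely, expressing each
$\mat G_a$ in the chosen basis shows that $\mat G$ is obtained from $\mat H$ by
substituting linear forms for the variables. Hence $\rank\mat H=\rank\mat G\le r$.
Theorem~\ref{thm:general} applies to $\mat H$, and the test at
Line~\ref{step:test} succeeds exactly when $\mat G$ is nonsingular.

We show by induction that, when column $j$ is reached, $\F_{I,J}$ is nonsingular
and $J$ is the rank profile of the first $j-1$ columns. This holds for $j=1$, with
the convention that the empty matrix has determinant $1$. For the inductive step,
consider the vector
\[
  \mat c=\F_{*,j}-\F_{*,J}\,\F_{I,J}^{-1}\,\F_{I,j}.
\]
If column $j$ is a combination of the columns in $J$, then the rows in $I$ force
the coefficients to be $\F_{I,J}^{-1}\F_{I,j}$. So column $j$ is in the span of
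the preceding columns if and only if $\mat c=\mat0$. The entries of $\mat c$ in $I$
vanish, and for $i\notin I$ the Schur complement formula gives
\[
  c_i=\pm\det\F_{I\cup\{i\},J\cup\{j\}}\big/\det\F_{I,J}.
\]
Thus $j$ is added to $J$ exactly when it belongs to the rank profile, and the
enlarged submatrix is then nonsingular.

\subsection{Proof of complexity}

The inner loop is executed at most $mn$ times, always with $s\le r+1$.
Line~\ref{step:basis} is a Gaussian elimination on an $s^2\times k$ matrix over
$\K$ and costs $O(ks^4)$ operations. By Theorem~\ref{thm:general} with $d=1$ and at
most $s^2$ variables, Line~\ref{step:test} costs
\[
  s^2\cdot(2s^2)^{O(r^{2/3}\log(2r))}=2^{O(r^{2/3}\log^2(2r))}
\]
operations. This proves Theorem~\ref{thm:linear}.

For Corollary~\ref{cor:bits}, recall that Gaussian elimination on an integer matrix
takes polynomially many bit operations~\cite{Edm67}. This covers
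Line~\ref{step:basis}. The coefficients of $\mat H$ are coefficients of $\F$, so
they have at most $b$ bits. We replace the test at Line~\ref{step:test} by the
evaluation of $\det\mat H$ on the hitting set of Corollary~\ref{cor:hitting}(i),
with $c=1,\dots,s^2P^2$. Here $P=2^{O(r^{2/3}\log^2(2r))}$, because there are at
most $s^2$ variables. There are $P^{O(1)}$ points, and their coordinates $c^{w_a}$
have $P^{O(1)}$ bits. Each test therefore takes $(bP)^{O(1)}$ bit operations, and
the corollary follows.

\section{Topics for further research}
\label{sec:further}

Our results leave out small characteristic, apart from the case noted in
Section~4.2. The obstacle is item (ii) of Theorem~\ref{thm:face}, which is false
without admissibility. In characteristic $p$, all derivatives of
$(x_1+\dots+x_k)^{p^j}$ vanish for $j\ge1$. This polynomial is thus
$(\delta,1)$-narrow for every $\delta$, although it has $k$ exponents at mutual
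distance $2p^j$. Hasse derivatives of higher order distinguish these exponents, but
they involve smaller minors, for which we have no sufficiently strong analogue of
Lemma~\ref{lem:cofactors}.

The exponent $2/3$ comes from the term $a^2$ in that lemma. For formulas the
corresponding term is linear and the exponent is $1/2$. It would be interesting to
reach $1/2$ for determinants, perhaps by bounding the number of points of a leading
face without bounding its dimension. Smaller hitting sets imply stronger lower
bounds on the size of determinantal expressions~\cite{HS80}. Such a bound is
already implicit here: in characteristic zero, Corollary~\ref{cor:narrow} and
Theorem~\ref{thm:face}(i), with $t=\lfloor k/2\rfloor$ and
$\delta=\lfloor(k-1)/\lceil\log k\rceil\rfloor$, show that a linear symbolic matrix
with determinant $x_1^k+\dots+x_k^k$ has size $\Omega(k^{3/2}/\log k)$. A linear
bound for this polynomial is proved in~\cite{KV21}. We recall that stronger bounds,
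based on polar degrees, were announced in 2026, and we claim no priority for this
remark.

Finally, the list of weights ignores the entries of $\F$. In one variable, the
algorithm of~\cite{LNVZ22} gains over evaluation by computing kernel vectors of the
given matrix. Whether kernel information can shorten the list of substitutions is
open, as is Edmonds' original question of a deterministic polynomial-time
algorithm.

\end{document}
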